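# Learning Stochastic Tier-based Strictly $k$-Local Grammars from Noisy Data: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a stochastic Tier-based Strictly $k$-Local (TSL$_k$) grammar can be learned efficiently from noisy positive data. The grammars assign weights to the $k$-factors on one tier and to the $j$-factors of the string itself, for fixed $j$ and $k$. The noise replaces each symbol, independently and at a known rate, by a uniformly random symbol. If $j=1$ or $k\le 2$, the noise-free distribution can be learned without knowledge of the tier, in time polynomial in the alphabet size and the expected word length. In every other case polynomially many words are not enough. For any fixed positive noise rate, $n^{\Omega(\log\log n)}$ words are necessary in the worst case over an alphabet of $n$ symbols, with expected word length $O(n^2)$. This bound is unconditional, and it holds even if the learner is given the tier, the local weights, and unlimited time.

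## 1 Introduction

This paper determines when a stochastic grammar with one tier can be learned efficiently from words whose symbols have been corrupted at random. A TSL$_k$ grammar [8] selects a subset $T$ of the alphabet, called the tier, and restricts the length-$k$ sequences that remain when all other symbols are erased. Such grammars describe long-distance sound patterns. In sibilant harmony, for example, successive sibilants must agree however far apart they are.

Long-distance restrictions coexist with local ones, such as those on consonant clusters, and both kinds can be gradient. We therefore give weights to the $k$-factors on the tier and to the $j$-factors of the whole string, as in maximum entropy phonotactics [7, 6]. We call the result a $(j,k)$-grammar. When $j=1$, the local weights only govern the frequencies of individual symbols.

Jardine and Heinz [9] showed how to learn a categorical TSL$_2$ grammar together with its tier. Jardine and McMullin [10] extended this to every $k$ with their algorithm, the $k$TSLIA. They observed that it does not tolerate noise, and left a stochastic version for future work. Later results include an online learner [12], a learner for multiple tiers with $k=2$ [16], and a model with probabilistic projection [13]. Wu and Heinz [18] showed that string extension learners withstand ungrammatical intrusions when the genuine data are frequent enough relative to the noise.

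We settle the problem for random substitution noise, with no assumption that grammatical structures are frequent. Since choosing a tier is a finite problem for any one alphabet, we measure complexity in terms of the alphabet size $n$ as well as the word length.

| | $k\le 2$ | $k\ge 3$ |
|---|---|---|
| $j=1$ | polynomial time, tier unknown | polynomial time, tier unknown |
| $j\ge 2$ | polynomial time, tier unknown | **superpolynomial data, even with the tier known** |

The main result is the lower bound. Without noise, a grammar with a known tier is learned by counting. With noise, we construct two $(2,3)$-grammars that generate very different distributions, yet cannot be told apart from polynomially many words. Thus the passage from $k=2$ to general $k$, achieved in [10] for clean data, is impossible once noise and local constraints are both present.

Other work on stochastic learning addresses different difficulties. The hardness of learning general probabilistic automata [11] is computational and rests on noisy parities. The learner of [3] requires distinguishable states and clean data. Context trees can be recovered under sufficiently weak noise [4]. Our lower bound follows the strategy used in population recovery [5, 15], which is to find distant distributions that noise brings together. The distributions there may be arbitrary, whereas ours must be generated with a memory of two tier symbols.

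§2 fixes notation and the learning paradigm. §3 defines the grammars and proves two properties that survive noise. §4 gives the algorithms, and §5 proves them correct and efficient. §6 proves the lower bound, and §7 concludes.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of $n$ symbols, $\lambda$ the empty string, and $\rtimes,\ltimes\notin\Sigma$ the boundary symbols. For $T\subseteq\Sigma$, the string $\mathrm{erase}_T(w)$ is $w$ with all symbols outside $T$ deleted. We write $\mathrm{fac}_k(w)$ for the list, with repetitions, of the length-$k$ substrings of $\rtimes^{k-1}w\ltimes$.

For a distribution $P$ on $\Sigma^*$, we write $P(h)$ for the probability that $w\ltimes$ begins with $h$. Thus $P(w\ltimes)$ is the probability of the word $w$. The norm $\|\cdot\|$ is the sum of absolute values, and $d_{TV}(P,P')=\frac12\|P-P'\|$.

We use two standard inequalities. Let $f,g$ be nonnegative vectors and $\bar g=g/\|g\|$, with $\bar g$ an arbitrary distribution if $g=0$. The triangle inequality gives

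$$\big\|f-\|f\|\,\bar g\big\|\le 2\|f-g\|.\tag{1}$$

Next, suppose $P$ and $\hat P$ generate sequences one item at a time. Switching from $P$ to $\hat P$ one step at a time shows that the laws of their first $L$ items differ in norm by at most

$$\sum_{|h|<L}\sum_\tau\big|P(h\tau)-P(h)\hat P(\tau\mid h)\big|.\tag{2}$$

### 2.1 Learning Paradigm

**Definition 1 (Noise).** Noise of rate $\eta\in[0,1)$ replaces each symbol of a word, independently with probability $\eta$, by a uniformly random symbol of $\Sigma$. We write $P^\eta$ for the law of a word drawn from $P$ and then subjected to this noise.

**Definition 2 (Learning from noisy data).** A learner receives $\Sigma$, $\eta$, a bound $\ell\ge1$ on the expected word length, parameters $\varepsilon,\delta\in(0,1)$, and independent words from $P^\eta$. With probability at least $1-\delta$, it must output a distribution $\hat P$ with $d_{TV}(P,\hat P)\le\varepsilon$. It learns a class *in polynomial time and data* if it does so for every $P$ in the class, with time and sample size polynomial in $n$, $\ell$, $1/\varepsilon$, $1/(1-\eta)$ and $\log(1/\delta)$.

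Our learners output deterministic probabilistic automata. Throughout, $L=\lceil 2\ell/\varepsilon\rceil$, so words of length at least $L$ have total probability at most $\varepsilon/2$.

Noise can be removed from any statistic that involves few positions.

**Lemma 1.** *Consider an event that prescribes the symbols at $d$ positions of $w$, padded with boundary symbols. Its probability under $P$ can be estimated within $\gamma$, with confidence $1-\delta$, from $O((1-\eta)^{-2d}\gamma^{-2}\log(2/\delta))$ noisy words.*

*Proof.* Noise preserves length, so boundary symbols are observed exactly. If a symbol $x$ is observed as $y$, then $(\mathbf 1[y=\sigma]-\eta/n)/(1-\eta)$ has expectation $\mathbf 1[x=\sigma]$ and absolute value at most $1/(1-\eta)$. The product over the prescribed positions is therefore an unbiased estimator. Apply Hoeffding's inequality. $\square$

## 3 Stochastic Tier-based Strictly Local Grammars

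### 3.1 Grammars and Basic Properties

**Definition 3 ($(j,k)$-grammar).** A $(j,k)$-grammar is a triple $G=\langle T,a,b\rangle$, where $T\subseteq\Sigma$, and $a$ and $b$ assign nonnegative weights to $j$-factors and tier $k$-factors, respectively. The weight of a word $w$ is

$$\prod_{u\in\mathrm{fac}_j(w)}a(u)\prod_{u\in\mathrm{fac}_k(\mathrm{erase}_T(w))}b(u).$$

The total weight of $\Sigma^*$ must be positive and finite. Normalizing gives the distribution $P_G$.

Increasing $j$ or $k$ can only enlarge the class of distributions. Every nonempty TSL$_k$ language is the support of a $(1,k)$-grammar, with $b$ taking values in $\{0,1\}$ and $a$ a small constant.

*Example 1.* Let $\Sigma=\{\mathrm s,\text{ʃ},\mathrm o\}$ and $T=\{\mathrm s,\text{ʃ}\}$. Setting $b(\text{sʃ})=b(\text{ʃs})=0$ enforces sibilant harmony. Setting $a(\text{ss})=a(\text{ʃʃ})=0$ also forbids clusters. The symbol o is off the tier, but it cannot be deleted from *sos*. Local constraints can thus keep non-tier symbols from being freely inserted and deleted, which is the property the $k$TSLIA uses to find them.

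*Remark 1.* If $T$ is known and $\eta=0$, then $(j,k)$-grammars are learnable in polynomial time and data for all fixed $j,k$. The next symbol depends only on the last $j-1$ symbols and the last $k-1$ tier symbols. There are polynomially many such contexts, and by (1) and (2) their relative frequencies in the first $L$ positions suffice.

### 3.2 A Property of Non-tier Symbols

Let $P=P_G$ with $j=1$ and $k\ge2$. A *window* is a string of length $k-1$ in $\rtimes^*\Sigma^*$. It is a *tier window* if all its symbols lie in $T\cup\{\rtimes\}$. We say that $h\in\Sigma^*$ ends in a window $s$ if $\rtimes^{k-1}h$ does. Let $Y=\Sigma^{k-1}\cup\Sigma^{\le k-2}\ltimes$, and define

$$c(s,y)=\sum_{\substack{|h|<L\\ h\text{ ends in }s}}P(hy),\qquad q_\sigma=\frac{\sum_s c(s,\sigma)}{\sum_s c(s,\lambda)},$$

$$D(\sigma)=\sum_s\sum_{y\in Y}\big|c(s,\sigma y)-q_\sigma c(s,y)\big|.$$

The denominator of $q_\sigma$ is at least 1, and $\sum_\sigma q_\sigma\le1$. The following is a quantitative counterpart of Lemma 2 of [10].

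**Lemma 2.** *If $\sigma\notin T$, then $D(\sigma)=0$. For every $\sigma\in\Sigma$,*

$$\sum_{|h|<L}\sum_{v\in\Sigma^*}\big|P(h\sigma v\ltimes)-q_\sigma P(hv\ltimes)\big|\le(\ell+1)^{2k-2}D(\sigma).$$

*Proof.* Inserting $\sigma\notin T$ anywhere multiplies the weight of a word by $a(\sigma)$. Hence $q_\sigma=a(\sigma)$, and both sides vanish.

Now let $\sigma\in T$, and put $A=\sum_{\tau\notin T}a(\tau)$. The number of non-tier symbols at the start of a word is geometric with mean $A/(1-A)\le\ell$. So the total weight of all non-tier strings that can fill a gap is $1/(1-A)\le\ell+1$.

Count the boundaries as tier symbols. Reduce a pair $(h,v)$ by emptying the gaps after the last $k-1$ tier symbols of $\rtimes^{k-1}h$, and the gaps before the first $k-1$ tier symbols of $v\ltimes$ (all of them, if there are fewer). At most $2k-2$ gaps are involved, and their contents multiply both probabilities by the same factor. The left side is therefore at most $(\ell+1)^{2k-2}$ times the sum over reduced pairs.

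In a reduced pair, $h$ ends in a tier window $s$, and $v\ltimes=yv'$ where $y\in Y$ consists of tier symbols. The factors ending in $h$ or in $v'$ have the same weights in $h\sigma yv'$ and $hyv'$. The other factors depend only on $s$, $\sigma$ and $y$. For fixed $s$ and $y$, the differences thus have a common sign, and their absolute values sum to $|c(s,\sigma y)-q_\sigma c(s,y)|$. $\square$

### 3.3 A Property of Tier Symbols when $k=2$

Let $j\ge2$ and $k=2$. Whenever we treat this case, $P$ denotes $P_G$ conditioned on $|w|<L$. We can sample from $P^\eta$ by discarding long words.

Pad each word to length $L$ with $\ltimes$, and place $\rtimes^{j-1}$ before it. Its *node* at time $t\in\{0,\dots,L\}$ consists of $t$ and the $j-1$ symbols ending at position $t$. A word is then a path, and an *arc* is a pair of consecutive nodes. There are at most $N=(L+1)(n+2)^{j-1}$ nodes. We write $P(u)$, $P(u,v)$, and so on for the probability that the path contains the given nodes.

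An *anchor* is a node whose last symbol is in $T\cup\{\rtimes,\ltimes\}$. The weight of a path is a product of factors on arcs and factors on consecutive anchors. This has two consequences.

- **(A)** Given that the path contains an anchor, its parts before and after that anchor are independent.
- **(B)** The future of a node $u$ depends on the past only through $u$ and the most recent anchor $\alpha$. If $u$ is not an anchor and the next anchor $\alpha'$ is also given, then past and future are independent, with laws determined by $(\alpha,u)$ and $(u,\alpha')$, respectively.

For a node $u$, define

$$E_u(\text{past},\text{future})=P(\text{past},u,\text{future})-\frac{P(\text{past},u)P(u,\text{future})}{P(u)},$$

$$D(u)=\sum_{v\text{ before }u}\ \sum_{v'\text{ after }u}\left|P(v,u,v')-\frac{P(v,u)P(u,v')}{P(u)}\right|.$$

Both are zero if $P(u)=0$. The first measures all dependence across $u$, while the second involves only three nodes at a time.

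**Lemma 3.** *If $u$ is an anchor, then $D(u)=0$. For every node, $\|E_u\|\le4D(u)$.*

*Proof.* For an anchor, both quantities vanish by (A). Otherwise, let $E(\alpha,\alpha')$ be the sum of $E_u$ over pasts with last anchor $\alpha$ and futures with first anchor $\alpha'$. By (B), $E_u$ is $E(\alpha,\alpha')$ times the conditional laws of the past and the future. Hence $\|E_u\|=\|E\|$.

Index matrices by the anchors of positive probability before $u$. Given that the path contains $\alpha$, let $\Gamma(v,\alpha)$ be the probability that $v$ occurs at or before $\alpha$. Let $K(v,\alpha)$ be the probability that $v$ is the anchor preceding $\alpha$. Splitting according to the anchor that follows $v$, and using (A), gives the renewal equation $\Gamma=I+K\Gamma$. Define $\Gamma'$ and $K'$ symmetrically for the anchors after $u$.

Let $C(v,v')$ be the difference inside the absolute value in $D(u)$, for anchors $v,v'$. By (A) and (B), $C=\Gamma E\Gamma'^{\top}$, and so

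$$E=(I-K)\,C\,(I-K')^{\top}.$$

The columns of $K$ and $K'$ sum to at most 1. Therefore $\|E\|\le4\|C\|\le4D(u)$. $\square$

## 4 The Inference Algorithms

Both algorithms use a threshold $\theta$, to be chosen in §5. Hats denote estimates obtained through Lemma 1, with negative estimates replaced by 0. Where a normalization is undefined, the hypothesis ends the word. It also ends any word that reaches length $L$.

The first algorithm, like the $k$TSLIA, starts from the whole alphabet and removes symbols that behave as though they were off the tier.

> **Algorithm 1** (for $j=1$)
>
> **Data:** Noisy words and a threshold $\theta$
> **Result:** A deterministic probabilistic automaton
>
> 1. Estimate $c(s,y)$ for all windows $s$ and all $|y|\le k$.
> 2. Initialize $\hat T=\Sigma$. For each $\sigma\in\Sigma$, remove $\sigma$ from $\hat T$ if $\hat D(\sigma)\le\theta$.
> 3. Let the state after a prefix $h$ be the last $k-1$ symbols of $\rtimes^{k-1}\mathrm{erase}_{\hat T}(h)$.
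> 4. In state $s$, emit $\tau\in\Sigma\cup\{\ltimes\}$ with probability proportional to $\hat c(s,\tau)$.

The second algorithm looks for nodes that behave like anchors. Let $B(v,v')=P(v,v')$ if $v$ is earlier than $v'$, let $B(v,v)=P(v)$, and let $B(v,v')=0$ otherwise. For an arc $e$, let $P(v,e)$ be the probability that the path uses $e$ and contains $v$ at or before the first node of $e$.

> **Algorithm 2** (for $k=2$)
>
> **Data:** Noisy words of length less than $L$ and a threshold $\theta$
> **Result:** A deterministic probabilistic automaton
>
> 1. Estimate the probability of every set of at most three nodes.
> 2. Let $S=\{u:\hat D(u)\le\theta\}$.
> 3. By linear programming, choose $g(v,e)\in[0,1]$, for $v\in S$ and arcs $e$, to minimize
> $$\max_{v\in S,\,e}\Big|\hat P(v,e)-\sum_{v'\in S}\hat B(v,v')g(v',e)\Big|.$$
> 4. Let the state be $(v,u)$, where $u$ is the current node and $v$ is the most recent node in $S$, possibly $u$ itself.
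> 5. In state $(v,u)$, follow an arc $e$ leaving $u$ with probability proportional to $\hat f(v,e)=\hat P(v)g(v,e)$.

Step 3 is needed because "the most recent node in $S$" depends on unboundedly many positions, so Lemma 1 does not apply to it directly.

## 5 Learning in Polynomial Time and Data

Call the estimates *accurate* if every $\hat D$ is within $\theta$ of its true value, and the absolute errors of the estimates in Step 1 sum to at most $\theta$.

**Lemma 4.** *For fixed $j$ and $k$, accurate estimates can be obtained with confidence $1-\delta$, and both algorithms can be run, with time and data polynomial in $n$, $L$, $1/\theta$, $1/(1-\eta)$ and $\log(1/\delta)$.*

*Proof.* Step 1 involves polynomially many events, each on at most $2k-1$ or $3(j-1)$ positions, so Lemma 1 applies. It remains to check the divisions. The denominator of $q_\sigma$ is at least 1. The expression $xy/z$ in $D(u)$ is 1-Lipschitz in each variable on the region $0\le x,y\le z$, and we clip its arguments to that region. Inverse-polynomial precision therefore suffices. The linear program has polynomial size. $\square$

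**Lemma 5.** *Let $j=1$ and $k\ge2$. Given accurate estimates, the output of Algorithm 1 satisfies*

$$d_{TV}(P_G,\hat P)\le\varepsilon/2+O\big(nL^k(\ell+1)^{2k-2}\theta\big).$$

*Proof.* By Lemma 2, every non-tier symbol is removed, so $\hat T\subseteq T$. Every removed symbol has $D(\sigma)\le2\theta$. Hence

$$\sum_{\sigma\notin\hat T}\sum_{|h|<L}\sum_v\big|P(h\sigma v\ltimes)-q_\sigma P(hv\ltimes)\big|\le\Delta,\qquad \Delta:=2n(\ell+1)^{2k-2}\theta.\tag{3}$$

For $|h|<L$, write $\rtimes^{k-1}h=u\tau_1z_1\cdots\tau_{k-1}z_{k-1}$, with $\tau_i\in\hat T\cup\{\rtimes\}$ and $z_i\in(\Sigma-\hat T)^*$. Let $h^\circ$ be $h$ with the $z_i$ deleted, and let $Q(h)$ be the product of $q_\sigma$ over the deleted symbols. We claim that

$$\sum_{|h|<L}\sum_v\big|P(hv\ltimes)-Q(h)P(h^\circ v\ltimes)\big|\le L^k\Delta.\tag{4}$$

Fix the lengths of the $z_i$, for which there are at most $L^{k-1}$ choices. Delete their symbols one at a time, in fewer than $L$ steps. A given step contributes a term of (3), multiplied by the $q$-values of the symbols already deleted. That term and those symbols determine $(h,v)$. Since $\sum_\sigma q_\sigma\le1$, each step contributes at most $\Delta$ in total. This proves (4).

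Now bound (2). Replacing $P(h\tau)$ by $Q(h)P(h^\circ\tau)$, and $P(h)$ by $Q(h)P(h^\circ)$, costs at most $2L^k\Delta$. For each $h^\circ$, the values $Q(h)$ sum to at most $L^{k-1}$.

The hypothesis is in state $s=\tau_1\cdots\tau_{k-1}$ after $h$. The prefix $h^\circ$ ends in $s$, which is a tier window because $\hat T\subseteq T$. So the true next-symbol law after $h^\circ$ is $c(s,\cdot)/c(s,\lambda)$. By (1), the remaining sum is at most

$$2L^{k-1}\sum_{s,\tau}|c(s,\tau)-\hat c(s,\tau)|\le2L^{k-1}\theta.$$

Words of length at least $L$ contribute at most $\varepsilon/2$ more. $\square$

**Lemma 6.** *Let $j\ge2$ and $k=2$. Given accurate estimates, the output of Algorithm 2 satisfies $d_{TV}(P_G,\hat P)\le\varepsilon/2+O(N^5\theta)$.*

*Proof.* By Lemma 3, $S$ contains all anchors, and $\Delta:=\sum_{u\in S}\|E_u\|\le8N\theta$. Let $f(v,e)$ be the probability that the path takes arc $e$ while its most recent $S$-node is $v$.

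First we show that $\hat f$ is close to $f$. Put $g^*(v,e)=f(v,e)/P(v)$, or 0 if $P(v)=0$. Split $P(v,e)$ according to the most recent $S$-node $v'$ when $e$ is taken. Treating the past and future of $v'$ as independent introduces an error of at most $\|E_{v'}\|$. Therefore

$$\Big|P(v,e)-\sum_{v'\in S}B(v,v')g^*(v',e)\Big|\le\Delta.$$

Since $g$ minimizes the estimated objective, all entries of $B(g-g^*)$ are $O(\Delta+\theta)$ in absolute value.

Let $K_S(v,u)$ be the probability, given $u$, that the preceding $S$-node is $v$. Split $B(v,v')$ according to the first $S$-node after $v$, and factor at that node in the same way. This shows that $(I-K_S)B$ differs by at most $\Delta$ per entry from the diagonal matrix with entries $P(v)$. Multiplying by $g-g^*$ gives

$$P(v)\,|g(v,e)-g^*(v,e)|=O(N(\Delta+\theta))=O(N^2\theta).$$

There are at most $N^3$ pairs $(v,e)$, so $\|\hat f-f\|=O(N^5\theta)$.

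Next we show that the states retain enough of the past. For $v\in S$ with $P(v)>0$, let $F_h$ be the law of the future after a history $h$ ending at $v$, and let $F_v$ be its average over such histories. Then $\sum_hP(h)\|F_h-F_v\|=\|E_v\|$. Choose a history $h_v$ of positive probability that minimizes $\|F_h-F_v\|$. It satisfies

$$\sum_hP(h)\|F_h-F_{h_v}\|\le2\|E_v\|.$$

Until the next $S$-node, no new anchor occurs. So by (B), the next-step law under $F_{h_v}$ during this period depends only on the current node $u$. Call it $p^*(\cdot\mid v,u)$, choosing it arbitrarily where it is undefined. Applying (1) at each of at most $L$ steps, and summing over $v$, gives

$$\sum_hP(h)\big\|P(\cdot\mid h)-p^*(\cdot\mid\text{state of }h)\big\|\le4L\Delta.$$

Normalizing $f(v,\cdot)$ over the arcs leaving $u$ gives the average of $P(\cdot\mid h)$ over histories in state $(v,u)$. These averages therefore also differ from $p^*$ by at most $4L\Delta$ in the same weighted sum. By (1), expression (2) is at most $8L\Delta+2\|\hat f-f\|=O(N^5\theta)$. Conditioning on $|w|<L$ costs at most $\varepsilon/2$. $\square$

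**Theorem 1.** *Fix $j$ and $k$ with $j=1$ or $k\le2$. The $(j,k)$-grammars are learnable from noisy data in polynomial time and data, without knowledge of the tier.*

*Proof.* The case $k=1$ is contained in the case $k=2$. Choose an inverse-polynomial $\theta$ that makes the bound in Lemma 5 or Lemma 6 at most $\varepsilon$, and apply Lemma 4. $\square$

## 6 The Remaining Cases Require Superpolynomial Data

We first construct two random sets that can be generated with a memory of two elements, that are far apart, and that look alike on any few positions. We then embed them in words so that noise conceals all but a few positions.

### 6.1 Second-order Sets

**Definition 4 (Second-order set).** List the elements of a random set $X\subseteq\{1,\dots,m\}$ in increasing order, preceded by $\rtimes\rtimes$ and followed by $\ltimes$. The set is *second-order* if the conditional law of each item, given all earlier items, depends only on the previous two.

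For random sets $X$ and $X'$, put

$$\Delta_d(X,X')=\max_{|U|\le d}d_{TV}(X\cap U,\,X'\cap U).$$

This is an approximate form of bounded indistinguishability [2]. Note that $\Delta_0=0$.

We define an encoding that preserves the second-order property and increases the degree of indistinguishability by one. Its alternating, geometrically decreasing probabilities resemble those in lower bounds for the function ODD-MAX-BIT [1, 17].

Fix integers $Z\ge3$ and $r\ge1$. Replace each position $v$ by a *block* consisting of zones $A_r,\dots,A_1,A_0$, in that order, each with $Z$ positions. Within a block:

- *Pattern 0* is one uniformly random position of $A_0$.
- *Pattern $i$*, for $1\le i\le r$, is one uniformly random position of $A_i$ together with all of $A_{i-1}$.

**Definition 5 (Encoding).** Let $\beta=2/Z$. Declare each block *broken* with probability $\beta$ and *intact* otherwise, independently of $X$ and of the other blocks. Fill block $v$ as follows.

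| | intact | broken |
|---|---|---|
| $v\in X$ | pattern 0 | pattern $i$ for an even $i\ge2$, or empty |
| $v\notin X$ | empty | pattern $i$ for an odd $i$, or empty |

Within its row, pattern $i$ has overall probability $(1-\beta)Z^{-i}$, and the empty broken outcome receives the remainder. Finally, empty every block after the first broken one. The resulting set is $\mathrm{Enc}(X)$.

The probabilities are consistent because $\sum_{i\ge1}Z^{-i}\le\beta$.

*Example 2.* Let $Z=10$ and $r=2$, and suppose no earlier block is broken. If $v\in X$, patterns 0 and 2 have probabilities $0.8$ and $0.008$. If $v\notin X$, pattern 1 has probability $0.08$. In either case a given position of $A_0$ is occupied with probability $0.08$, and a given position of $A_1$ with probability $0.008$. Only $A_2$ shows a difference, of $0.0008$ per position.

**Lemma 7.** *If $X$ is second-order, then so is $\mathrm{Enc}(X)$.*

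*Proof.* Suppose the first elements of $\mathrm{Enc}(X)$ are $y_1<\dots<y_t$. The last two items determine which of three cases applies.

If $y_{t-1}$ and $y_t$ are in the same block, then $y_t$ lies in the full zone of a broken block. The next item is $y_t+1$, or $\ltimes$ if $y_t$ ends that zone.

If $y_t$ is the first element in its block and lies in $A_i$ with $i\ge1$, then the next item is the first position of $A_{i-1}$.

Otherwise $t=0$, or $y_t$ is the first element in its block and lies in $A_0$. Then every block so far is intact, since nothing follows a broken block. The blocks $v_1<\dots<v_t$ containing the $y_i$ are therefore exactly the first $t$ elements of $X$, and the history gives no other information about $X$. The law of the rest of $X$ depends only on $v_{t-1}$ and $v_t$. The later blocks are produced from it with fresh randomness, so their law depends only on $y_{t-1}$ and $y_t$. $\square$

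This is where $k=3$ is used. An element of $A_0$ may stand alone or belong to a full zone, and its predecessor tells the grammar which.

**Lemma 8.** $\Delta_{d+1}(\mathrm{Enc}(X),\mathrm{Enc}(X'))\le\Delta_d(X,X')+2Z^{-r-1}$.

*Proof.* Let $U$ contain at most $d+1$ positions. The choice of broken blocks is independent of $X$. Hence the contents of any collection of blocks are a random function of the membership of the corresponding positions in $X$. If $U$ meets at most $d$ blocks, the distance on $U$ is therefore at most $\Delta_d(X,X')$.

Otherwise $U$ has exactly one position in each of $d+1$ blocks. Let the last be $y$, in zone $A_i$ of block $v$. Condition on $X$ and on all earlier blocks, including which are broken. If one is broken, $y$ is unoccupied.

Suppose none is broken. If $i<r$, then $y$ can be occupied by pattern $i$ or by pattern $i+1$. These belong to different rows of the table, and they occupy $y$ with probabilities

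$$(1-\beta)Z^{-i}\cdot Z^{-1}\qquad\text{and}\qquad(1-\beta)Z^{-(i+1)},$$

which are equal. If $i=r$, the two rows differ by at most $Z^{-r-1}$.

Thus filling block $v$ as though $v\notin X$ changes the law on $U$ by at most $Z^{-r-1}$. The same holds for $X'$. After this change, both laws are obtained by the same random function from $d$ of the original positions. $\square$

**Lemma 9.** *Let $M$ be a sufficiently large integer and $d=\lfloor\frac12\log_2\log_2M\rfloor$. There are second-order sets $X_0,X_1\subseteq\{1,\dots,m\}$, with $m\le M$, such that*

$$\Pr[|X_0|=0]\ge0.9,\qquad\Pr[|X_1|=1]\ge0.9,\qquad\Delta_d(X_0,X_1)\le M^{-d}.$$

*Proof.* Begin with $\emptyset$ and $\{1\}$ on $m_0=1$ position. Encode both $d$ times, using $r=\lceil d\log_2M\rceil$, and taking $Z=20dm_i$ when there are $m_i$ positions. By Lemma 7 the results are second-order.

Put $C=20d(r+1)$. Then $m_{i+1}=Cm_i^2$, so $m=m_d=C^{2^d-1}$. Since $2^d\le\sqrt{\log_2M}$ and $\log C=O(\log\log M)$, we have $m\le M$ for large $M$.

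In each round, some block is broken with probability at most $2m_i/Z=1/(10d)$. So with probability at least $0.9$ no block is ever broken, and the size of the set is preserved. Finally, Lemma 8 gives $\Delta_d\le2d(20d)^{-r-1}\le2^{-r}\le M^{-d}$. $\square$

### 6.2 From Sets to Grammars

Fix $\eta\in(0,1)$ and an integer $J\ge2$. Take an alphabet of $n\ge2mJ$ symbols that includes a *filler* $f_{v,i}$ and a *mark* $t_{v,i}$ for each $v\le m$ and $i\le J$. The tier $T$ is the set of marks. Let $\Lambda=\lceil n/\eta\rceil$ and $p=1/\Lambda\le\frac12$.

A word consists of $m$ *segments*, each divided into $J$ *stages*. Stage $i$ of segment $v$ is either

$$\text{plain: }\ f_{v,i}^{\,g}\qquad\text{or}\qquad\text{marked: }\ f_{v,i}^{\,g}\;t_{v,i}\;f_{v,i}^{\,g'}.$$

All exponents are independent, with $\Pr[g]=p(1-p)^{g-1}$ for $g\ge1$. Given a random set $X$, mark one uniformly chosen stage in each segment $v\in X$, and leave all other stages plain. Let $P_X$ be the law of the word. Its expected length is at most $2mJ\Lambda\le2n^2/\eta$.

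**Lemma 10.** *If $X$ is second-order, then $P_X$ is generated by a $(2,3)$-grammar $\langle T,a,b\rangle$ in which only $b$ depends on $X$.*

*Proof.* Consider a stage with filler $f$ and mark $t$. Let $f'$ be the filler of the next stage, or $\ltimes$ after the last stage. Set

$$a(ff)=1-p,\qquad a(ff')=p,\qquad a(ft)=p/J,\qquad a(tf)=1.$$

Set $a(\rtimes f_{1,1})=1$, and give all other 2-factors weight 0.

Read each mark $t_{v,i}$ as the item $v$. Let the weight $b$ of a tier 3-factor be the conditional probability, in the listing of $X$, of its third item given its first two. Take it to be 0 where this is undefined.

The tier weights allow at most one mark per segment. Their product is the probability that $X$ equals the set of marked segments. The product of the local weights is the probability of the word given that set. $\square$

**Lemma 11.** *The laws of a noisy segment with a mark and without a mark are at total variation distance at most $4/\sqrt J$.*

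*Proof.* We may reveal the boundaries between stages, as this cannot decrease the distance. Consider one stage, with filler $f$ and mark $t$. Let

$$\varphi(\sigma)=\frac{\Pr[t\text{ is observed as }\sigma]}{\Pr[f\text{ is observed as }\sigma]}.$$

On a noisy filler, $\varphi$ has mean 1 and second moment at most $n/\eta\le\Lambda$.

A plain stage has length $h$ with probability $p(1-p)^{h-1}$. A marked stage has length $h$ and its mark at a given interior position with probability $p^2(1-p)^{h-3}$. For an observed string $y_1\cdots y_h$, the likelihood ratio of marked to plain is therefore

$$W=\frac p{(1-p)^2}\sum_{i=2}^{h-1}\varphi(y_i).$$

Under the plain law, $\mathbb E W=1$ and

$$\mathbb E W^2\le16p^2\big(\mathbb E h^2+\Lambda\,\mathbb E h\big)\le16p^2(2\Lambda^2+\Lambda^2)=48.$$

The likelihood ratio for a whole segment is the average of $J$ independent copies of $W$, so its variance is at most $48/J$. By the Cauchy–Schwarz inequality, the distance is at most $\frac12\sqrt{48/J}\le4/\sqrt J$. $\square$

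**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and every $\eta\in(0,1)$. There are $(2,3)$-grammars $G_0,G_1$ over $n$ symbols, with the same tier, the same local weights, and expected word length at most $2n^2/\eta$, for which*

$$d_{TV}(P_{G_0},P_{G_1})\ge\frac45\qquad\text{but}\qquad d_{TV}(P^\eta_{G_0},P^\eta_{G_1})\le n^{-c\log\log n}.$$

*Any learner that succeeds on both with $\varepsilon=\delta=1/3$ needs at least $\frac13n^{c\log\log n}$ noisy words.*

*Proof.* Let $M=\lfloor(n/32)^{1/5}\rfloor$ and $J=16M^4$. Take $X_0,X_1$ from Lemma 9. Then $2mJ\le n$, and Lemma 10 supplies $G_0$ and $G_1$. A word has exactly one tier symbol with probability at least $0.9$ under $G_1$, and at most $0.1$ under $G_0$. This gives the first inequality.

Put $\kappa=4/\sqrt J=M^{-2}$. By Lemma 11, the two noisy laws of a segment can be written as

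$$(1-\kappa)H+\kappa H_0\qquad\text{and}\qquad(1-\kappa)H+\kappa H_1$$

for some distributions $H,H_0,H_1$. A noisy word can therefore be generated as follows. Choose a set $U$ containing each segment independently with probability $\kappa$. Draw each segment outside $U$ from its distribution $H$, and consult $X$ only for the segments in $U$.

The set $U$ is independent of $X$, and $\Pr[|U|>d]\le(m\kappa)^{d+1}$. Hence

$$d_{TV}(P^\eta_{G_0},P^\eta_{G_1})\le\Delta_d(X_0,X_1)+(m\kappa)^{d+1}\le2M^{-d}\le n^{-c\log\log n}$$

for a suitable absolute constant $c$.

No distribution is within $1/3$ of both targets, so a successful learner distinguishes them with advantage at least $1/3$. With $s$ words, its advantage is at most $s\,n^{-c\log\log n}$. $\square$

**Theorem 3.** *For fixed $j,k\ge1$, the $(j,k)$-grammars are learnable from noisy data in polynomial time and data if and only if $j=1$ or $k\le2$. In the other cases, polynomial data do not suffice at any fixed noise rate $\eta\in(0,1)$, even given the tier, the local weights, and unlimited time.*

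*Proof.* Apply Theorem 1 when $j=1$ or $k\le2$. Every other class contains the two distributions of Theorem 2, whose expected word length is $O(n^2)$ for fixed $\eta$. $\square$

## 7 Discussion and Conclusion

We have classified the stochastic grammars with one tier according to whether they can be learned efficiently under substitution noise of known rate. Without local dependencies, the insertion and deletion test of the $k$TSLIA has a noise-tolerant form for every $k$. With local dependencies, a different test succeeds for $k=2$, because a tier symbol then separates the past from the future. For $k\ge3$ with local dependencies, no polynomial learner exists. The obstacle lies in the constraints on the tier, which are easy to learn from clean data once the tier is known.

The boundary falls at a value of independent interest, since long-distance phonotactic patterns have been argued to be TSL$_2$ [14]. Theorem 3 gives a learning-theoretic property that separates this value from all larger ones. It is a worst-case statement about growing alphabets and long words, however, and does not show that any particular natural pattern is hard to acquire.

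Three questions remain. The lower bound uses graded weights on the tier, and we do not know whether it holds when these weights are restricted to 0 and 1. We have not determined whether the exponent $\log\log n$ is optimal. Finally, Lemma 3 depends on there being a single tier, and the methods here do not decide whether a fixed number of overlapping tiers with $k=2$ can be learned from noisy data in polynomial time.

## References

1. Beigel, R.: Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 339–349 (1994)
2. Bogdanov, A., Ishai, Y., Viola, E., Williamson, C.: Bounded indistinguishability and the complexity of recovering secrets. In: CRYPTO (2016)
3. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* 5, 473–497 (2004)
4. Collet, P., Galves, A., Leonardi, F.: Random perturbations of stochastic processes with unbounded variable length memory. *Electronic Journal of Probability* 13, 1345–1361 (2008)
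5. De, A., O'Donnell, R., Servedio, R.A.: Sharp bounds for population recovery. *Theory of Computing* 16 (2020)
6. Gouskova, M., Gallagher, G.: Inducing nonlocal constraints from baseline phonotactics. *Natural Language and Linguistic Theory* 38, 77–116 (2020)
7. Hayes, B., Wilson, C.: A maximum entropy model of phonotactics and phonotactic learning. *Linguistic Inquiry* 39, 379–440 (2008)
8. Heinz, J., Rawal, C., Tanner, H.G.: Tier-based strictly local constraints for phonology. In: Proceedings of the 49th Annual Meeting of the ACL, pp. 58–64 (2011)
9. Jardine, A., Heinz, J.: Learning tier-based strictly 2-local languages. *Transactions of the ACL* 4, 87–98 (2016)
10. Jardine, A., McMullin, K.: Efficient learning of tier-based strictly $k$-local languages. In: Language and Automata Theory and Applications (2017)
11. Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC, pp. 273–282 (1994)
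12. Lambert, D.: Grammar interpretations and learning TSL online. In: International Conference on Grammatical Inference, PMLR 153 (2021)
13. Mayer, C.: Capturing gradience in long-distance phonology using probabilistic tier-based strictly local grammars. In: Proceedings of the Society for Computation in Linguistics (2021)
14. McMullin, K., Hansson, G.Ó.: Long-distance phonotactics as Tier-based Strictly 2-Local languages. In: Proceedings of the 2014 Annual Meeting on Phonology (2016)
15. Polyanskiy, Y., Suresh, A.T., Wu, Y.: Sample complexity of population recovery. In: Conference on Learning Theory (2017)
16. Swanson, L.: Learning multi tier-based strictly 2-local languages. In: Proceedings of the Meeting on the Mathematics of Language (2025)
17. Thaler, J.: Lower bounds for the approximate degree of block-composed functions. In: ICALP (2016)
18. Wu, K., Heinz, J.: String extension learning despite noisy intrusions. In: International Conference on Grammatical Inference, PMLR 217, pp. 80–95 (2023)
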